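# Graph Covers and Sharper Lower Bounds on the Partition Function of Attractive Graphical Models in the Continuous Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a continuous graphical model can rarely be computed exactly, and it is often replaced by its Bethe approximation. Ruozzi (2017) bounded this approximation by the growth rate of the average partition function of graph covers, deduced that it is a lower bound for attractive models, and conjectured that the graph cover bound is an equality. We settle the conjecture. Equality holds for every attractive model with a finite partition function, with no continuity or tail assumptions, and for every model with bounded support. It fails in general, even on a triangle. We then show that the Bethe lower bound is the smallest member of a monotone family of lower bounds. For attractive models with factors of any size, passing to a cluster graph or clamping further variables never decreases the approximation and never raises it above the true partition function. The bound also localizes to tail probabilities.

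## 1 INTRODUCTION

Inference in a graphical model with real-valued variables requires high-dimensional integration. Variational methods replace the integral by an optimization over low-dimensional distributions that agree where they overlap. The best known example is the Bethe approximation $Z_{\mathrm B}$ of the partition function $Z$, which underlies loopy belief propagation (Yedidia et al., 2005). It is commonly refined in two ways. One can pass messages between larger clusters of variables (Aji and McEliece, 2001; Koller and Friedman, 2009), or one can clamp some variables and integrate the resulting approximations over the clamped values. In general, neither refinement is guaranteed to help.

More can be said for attractive models. Sudderth et al. (2007) conjectured that $Z_{\mathrm B}\le Z$ in the binary pairwise case. Ruozzi (2012) proved this for discrete models with factors of any size, using Vontobel's (2013) formula for $Z_{\mathrm B}$ as a limit over graph covers. Weller and Jebara (2014) obtained a stronger statement for attractive binary pairwise models: clamping a variable never decreases the Bethe approximation. For continuous models, Ruozzi (2017) proved one inequality in Vontobel's formula, which suffices for $Z_{\mathrm B}\le Z$, and conjectured the other.

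In this work, we improve both theorems of Ruozzi (2017). First, we prove the conjectured formula for all attractive models and all models with bounded support, and we refute it in general. The bounded case is a routine approximation argument. The difficulty lies in the tails, where a small fraction of the variables of a cover could contribute an exponentially large factor. For attractive models, we exclude this by rewiring the cover so that its extreme variables form a separate small cover. Second, we prove that

$$Z_{\mathrm B}\le Z_{\mathcal R}\le Z_{\mathcal R}^{C}\le Z_{\mathcal R}^{C'}\le Z$$

for every attractive model, every cluster graph $\mathcal R$, and all sets $C\subseteq C'$ of clamped variables. In particular, the theorem of Weller and Jebara extends to continuous variables, factors of any size, and arbitrary cluster graphs. We end with a discussion of the size of the improvement and the limits of the method.

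## 2 PREREQUISITES

A graphical model $G$ consists of a finite hypergraph $(V,\mathcal A)$ with $n=|V|$, a nonzero Borel measure $\lambda_i$ on $\mathbb R$ for each $i\in V$, and a potential $f_\alpha=e^{\theta_\alpha}$ on $\mathbb R^\alpha$ for each $\alpha\in\mathcal A$. We assume that each $\lambda_i$ is finite on bounded sets and that each $\theta_\alpha$ is Borel and bounded on bounded sets. Repeated and empty hyperedges are allowed. Writing $\lambda_W=\bigotimes_{i\in W}\lambda_i$, we set

$$f^G(x)=\prod_{\alpha\in\mathcal A} f_\alpha(x_\alpha),\qquad Z(G)=\int f^G\,d\lambda_V .$$

**We assume throughout that $Z(G)<\infty$.** The choice $\lambda_i=f_i(x_i)\,dx_i$ gives the models of Ruozzi (2017), but we require neither continuity nor a uniform positive lower bound on the potentials. Finitely supported $\lambda_i$ give discrete models.

The model has *bounded support* if every $\lambda_i$ does. We write $G_L$ for the model with every $\lambda_i$ restricted to $[-L,L]$, where $L$ is large enough that the restrictions are nonzero. For $C\subseteq V$ and $t\in\mathbb R^C$, the *clamped* model $G|t$ on $V\setminus C$ is obtained by substituting $x_C=t$ in each potential. Thus $Z(G)=\int Z(G|t)\,\lambda_C(dt)$.

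### 2.1 The Bethe Free Energy and Cluster Graphs

**Definition 2.1.** *A **cluster graph** $\mathcal R$ for $G$ is a finite loopless multigraph with a label $V_r\subseteq V$ on each node $r$ and a label $V_s\subseteq V_r\cap V_{r'}$ on each edge $s=rr'$. Each factor $\alpha$ is assigned to a node $r(\alpha)$ with $\alpha\subseteq V_{r(\alpha)}$. For each $i\in V$, the nodes and edges whose labels contain $i$ must form a nonempty tree $T_i$.*

Let $D(\rho\|\lambda)=\int\log(d\rho/d\lambda)\,d\rho$, and let $I(\rho)=D(\rho\|\bigotimes_i\rho_i)$, where the $\rho_i$ are the univariate marginals of $\rho$. A collection of *pseudomarginals* $\tau$ consists of probability measures $\tau_r$ on $\mathbb R^{V_r}$ such that the two ends of each edge $s$ have the same marginal $\tau_s$ on $V_s$. Each variable then has a well-defined marginal $\tau_i$. We require that

- (a) $\tau_i\ll\lambda_i$ and $\log(d\tau_i/d\lambda_i)\in L^1(\tau_i)$;
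- (b) $I(\tau_r)<\infty$ and $\theta_\alpha\in L^1(\tau_{r(\alpha)})$;
- (c) $\theta_\alpha\ge -b-\sum_{i\in\alpha}g_i(x_i)$ holds $\bigotimes_i\tau_i$-almost everywhere, for some constant $b$ and some $g_i\in L^1(\tau_i)$.

Conditions (a) and (b) make the terms below finite. Condition (c) is automatic when the potentials are bounded away from zero, as in Ruozzi (2017), or when $\tau$ has bounded support. The free energy is

$$\begin{aligned}F_{\mathcal R}(G,\tau)&=-\sum_\alpha\int\theta_\alpha\,d\tau_{r(\alpha)}+\sum_rD(\tau_r\|\lambda_{V_r})-\sum_sD(\tau_s\|\lambda_{V_s})\\&=-\sum_\alpha\int\theta_\alpha\,d\tau_{r(\alpha)}+\sum_iD(\tau_i\|\lambda_i)+\sum_rI(\tau_r)-\sum_sI(\tau_s).\end{aligned}\tag{1}$$

The two forms agree because each $T_i$ has one more node than it has edges. Define

$$Z_{\mathcal R}(G)=\sup_\tau e^{-F_{\mathcal R}(G,\tau)},\qquad Z^C_{\mathcal R}(G)=\int Z_{\mathcal R}(G|t)\,\lambda_C(dt).$$

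For $G|t$, the variables of $C$ are deleted from all labels. Measurability of the integrand will follow from the proof of Theorem 3.6. Product pseudomarginals on a bounded box show that $Z_{\mathcal R}(G)>0$.

The factor graph is a cluster graph, with node labels $\{i\}$ and $\alpha$ and edge labels $\{i\}$. For this choice, (1) is the Bethe free energy, and we use the subscript $\mathrm B$.

### 2.2 Graph Covers

An *$M$-cover* $H$ of $G$ has $M$ copies of each variable and each factor, with the same measures and potentials as the originals. Whenever $i\in\alpha$, the copies of $i$ are matched bijectively with the copies of $\alpha$. A cluster graph singles out a class of covers.

**Definition 2.2.** *Orient the edges of $\mathcal R$ and choose a permutation $\sigma_s\in S_M$ for each edge $s=(r,r')$. Form the lifted graph with nodes $(r,m)$, $m\in\{1,\dots,M\}$, and edges joining $(r,m)$ to $(r',\sigma_s(m))$. Each $T_i$ lifts to $M$ disjoint trees, which we take as the copies of $i$. The $m$th copy of $\alpha$ acts on the copies that contain $(r(\alpha),m)$. The resulting $M$-cover $H_\sigma$ is an **$\mathcal R$-cover** of $G$.*

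The lifted graph is a cluster graph for $H_\sigma$. When $\mathcal R$ is the factor graph, every cover arises in this way. For independent, uniformly random $\sigma_s$, put

$$Z_{\mathcal R,M}(G)=\big(\mathbb E_\sigma Z(H_\sigma)\big)^{1/M}.$$

Ruozzi (2017) proved that $Z_{\mathrm B}\le\limsup_MZ_{\mathrm B,M}$ and conjectured equality.

We write $\mathcal R\preceq\mathcal R'$ if every $\mathcal R'$-cover is isomorphic, as a cover of $G$, to an $\mathcal R$-cover. The factor graph precedes every cluster graph. A cluster graph that is a tree follows every other one, since its covers are disjoint copies of $G$.

A cover is *symmetric* if its automorphisms as a cover act transitively on the copies of each variable. We will use one particular sequence of symmetric covers. Enumerate all choices of permutations in Definition 2.2 as $\sigma^{(1)},\sigma^{(2)},\dots$, with degrees $M_1,M_2,\dots$. Let $\Gamma_j=S_{M_1}\times\dots\times S_{M_j}$ and $N_j=|\Gamma_j|$. Let $K_j$ be the $\mathcal R$-cover with sheets indexed by $\Gamma_j$, in which the edge $s$ acts by left multiplication by $(\sigma_s^{(1)},\dots,\sigma_s^{(j)})$.

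Right multiplications commute with this action, so $K_j$ is symmetric. The projection $\Gamma_{j+1}\to\Gamma_j$ and the map $\gamma\mapsto\gamma_j(1)$ on $\Gamma_j$ respect the edge actions and have fibers of constant size. Hence $K_{j+1}$ covers $K_j$, and $K_j$ covers $H_{\sigma^{(j)}}$. Towers of covers have been used to bound partition functions before, for example by Csikvári (2017).

### 2.3 Log-supermodularity

A nonnegative function $g$ is *log-supermodular* if $g(x)g(y)\le g(x\wedge y)g(x\vee y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A model is *attractive* if every $f_\alpha$ is log-supermodular. This property is preserved by taking covers, clamping, changing the $\lambda_i$, and reflecting $x\mapsto-x$.

Given $y^1,\dots,y^m$, let $z^j$ be the vector of coordinatewise $j$th largest values. Running bubble sort with meets and joins gives

$$\prod_jg(y^j)\le\prod_jg(z^j).\tag{2}$$

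We use two facts from Karlin and Rinott (1980). Integrating out some coordinates against a product measure preserves log-supermodularity. Also, increasing functions are nonnegatively correlated under a probability measure that has a log-supermodular density with respect to a product measure (the FKG inequality). Finally, we use the discrete cover inequality.

**Theorem 2.3** (Ruozzi, 2012)**.** *If $G$ is attractive and every $\lambda_i$ has finite support, then $Z(H)\le Z(G)^M$ for every $M$-cover $H$.*

The theorem is stated there for binary variables and nonnegative potentials. The form above follows by encoding each variable by its threshold indicators and extending the potentials by zero.

## 3 SHARPENING THE BOUNDS

We first identify the approximations exactly in terms of covers. We then prove a correlation inequality for symmetric covers and pass to the limit along the sequence $K_j$.

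### 3.1 Graph Covers and $Z_{\mathrm B}$

**Theorem 3.1.** *If $G$ is attractive, or if $G$ has bounded support, then*

$$\lim_{M\to\infty}Z_{\mathrm B,M}(G)=Z_{\mathrm B}(G).$$

Bounded support is treated in Appendix A and attractive models in Appendix B. The idea in the attractive case is as follows. Assignments that place more than $\delta M$ copies of some variable outside $[-L,L]$ can be neglected once $L$ is large in terms of $\delta$. We cannot simply delete the remaining extreme copies, because the cost of each deletion grows with $L$. Instead, we use meets and joins to gather them into separate covers, at a cost that does not depend on $L$.

Some hypothesis on the model is necessary, even if all covers have finite partition functions.

**Proposition 3.2.** *There is a model on a triangle, with Gaussian $\lambda_i$ and piecewise constant potentials $f_\alpha\ge1$, such that $Z_{\mathrm B}(G)\le8$ while $9^M\le Z(H)\le44^M$ for every $M$-cover $H$.*

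*Proof.* Let each $\lambda_i$ be the standard Gaussian measure $\lambda$. For $a\in\mathbb Z$, let $u_a$ be the indicator of $[a,a+1)$, normalized in $L^2(\lambda)$. Let $\pi$ be a permutation of $\mathbb Z$ with exactly $9^k$ cycles of length $k$ for each $k\ge1$, and no other cycles. Set

$$f_{12}(x,y)=f_{23}(x,y)=1+\sum_au_a(x)u_a(y),\qquad f_{31}(x,y)=1+\sum_au_a(x)u_{\pi(a)}(y).$$

Each kernel is a sum of two contractions of $L^2(\lambda)$. With $p_i=d\tau_i/d\lambda$, Jensen's inequality gives

$$\begin{aligned}-F_{\mathrm B}(G,\tau)&=\sum_{ij}\Big[\int\log\big(f_{ij}\sqrt{p_ip_j}\big)\,d\tau_{ij}-D(\tau_{ij}\|\lambda^{\otimes2})\Big]\\&\le\sum_{ij}\log\langle\sqrt{p_i},f_{ij}\sqrt{p_j}\rangle\le\log8 .\end{aligned}$$

A connected $k$-cover is a cycle of length $3k$. Expand its product of potentials into $8^k$ terms. The term that never uses the summand $1$ integrates to the number of fixed points of $\pi^k$, which lies between $9^k$ and $k^29^k$. Every other term integrates to a product of numbers $\langle1,U1\rangle\in[0,1]$, where $U$ is a contraction. The partition function therefore lies between $9^k$ and $8^k+k^29^k\le44^k$. Multiplying over the components of $H$ proves the claim. □

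For attractive models, every cluster graph approximation is also an infimum over individual covers.

**Theorem 3.3.** *Let $G$ be attractive and let $\mathcal R$ be a cluster graph. Every $\mathcal R$-cover $H$ of degree $M$ satisfies*

$$Z_{\mathcal R}(G)^M\le Z(H)\le Z(G)^M .$$

*Moreover, $Z(K_j)^{1/N_j}$ decreases to $Z_{\mathcal R}(G)$. In particular, $Z_{\mathcal R}(G)$ is the infimum of $Z(H)^{1/M}$ over all $\mathcal R$-covers.*

The proof is in Appendix C.

### 3.2 Correlation Inequalities

A log-supermodular function with a transitive symmetry is controlled by its values on the diagonal.

**Lemma 3.4.** *Let $\mathcal X\subseteq\mathbb R$, and let $g:\mathcal X^N\to[0,\infty)$ be log-supermodular and invariant under a transitive group $\Gamma$ of coordinate permutations. Then*

$$g(y_1,\dots,y_N)\le\prod_{m=1}^Ng(y_m,\dots,y_m)^{1/N}.$$

*Proof.* Form the array whose rows are $\gamma y$ for $\gamma\in\Gamma$. By transitivity, every column contains each of $y_1,\dots,y_N$ exactly $|\Gamma|/N$ times. Sorting the columns therefore produces $|\Gamma|/N$ copies of each constant row $(y_m,\dots,y_m)$. Apply (2), whose left side equals $g(y)^{|\Gamma|}$. □

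Write $K|t$ for the cover $K$ with all copies of each $i\in C$ clamped to $t_i$. It is a cover of $G|t$, and it is symmetric if $K$ is. For an interval $J$, write $K|J$ for the model in which all copies of a given variable are restricted to $J$. We set $Z(K|J)=0$ if $J$ is a null set for that variable.

**Corollary 3.5.** *Let $K$ be a symmetric $N$-cover of an attractive model. For any variable $i$ and any finite partition of $\mathbb R$ into intervals $J$,*

$$Z(K)^{1/N}\le\int Z(K|t)^{1/N}\lambda_i(dt)\qquad\text{and}\qquad Z(K)^{1/N}\le\sum_JZ(K|J)^{1/N}.$$

*Proof.* By monotone convergence, we may assume bounded support. Let $g(y)$ be the integral of $f^K$ over all variables except the copies of $i$, which are set to $y$. This function satisfies the hypotheses of Lemma 3.4. Integrating the conclusion against $\lambda_i^{\otimes N}$ gives the first inequality.

For the second, order the intervals from left to right. The indicator of $\{(y,J):y\in J\}$ is log-supermodular because this set is a chain. Hence $(J_1,\dots,J_N)\mapsto\int_{J_1\times\dots\times J_N}g\,d\lambda_i^{\otimes N}$ also satisfies the hypotheses of Lemma 3.4. Sum the conclusion over $J_1,\dots,J_N$. □

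### 3.3 Putting It All Together

**Theorem 3.6.** *Let $G$ be attractive. If $\mathcal R\preceq\mathcal R'$ and $C\subseteq C'\subseteq V$, then*

$$Z_{\mathrm B}(G)\le Z^C_{\mathcal R}(G)\le Z^{C'}_{\mathcal R'}(G)\le Z(G).$$

*Proof.* For $\lambda_C$-almost every $t$, the attractive model $G|t$ has a finite partition function. Its $\mathcal R$-covers are exactly the models $H_\sigma|t$. By Theorem 3.3,

$$Z(G|t)\ \ge\ Z(K_j|t)^{1/N_j}\ \downarrow\ Z_{\mathcal R}(G|t).$$

Thus $Z_{\mathcal R}(G|t)$ is measurable in $t$, and dominated convergence gives

$$Z^C_{\mathcal R}(G)=\lim_{j\to\infty}\int Z(K_j|t)^{1/N_j}\,\lambda_C(dt).$$

Corollary 3.5, applied to $K_j|t$, shows that this integral cannot decrease when a variable is added to $C$. Hence $Z^C_{\mathcal R}$ is nondecreasing in $C$.

If $\mathcal R\preceq\mathcal R'$, the infimum in Theorem 3.3 ranges over fewer covers for $\mathcal R'$ than for $\mathcal R$. Therefore $Z_{\mathcal R}(G|t)\le Z_{\mathcal R'}(G|t)$ for almost every $t$, and $Z^C_{\mathcal R}\le Z^C_{\mathcal R'}$. The outer inequalities follow because the factor graph precedes $\mathcal R$, $Z_{\mathrm B}^{\emptyset}=Z_{\mathrm B}$, and $Z^V_{\mathcal R'}=Z$. □

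Clamping an auxiliary variable turns this into a bound on expectations.

**Corollary 3.7.** *Let $G$ be attractive, and suppose that $\tau$ attains $Z_{\mathcal R}(G)$. For each node $r$, let $\varphi_r$ be a Borel log-supermodular function of $x_{V_r}$ with bounded logarithm. If the $\varphi_r$ are all increasing or all decreasing, then*

$$\int f^G\prod_r\varphi_r\,d\lambda_V\ \ge\ Z_{\mathcal R}(G)\prod_r\int\varphi_r\,d\tau_r .$$

*Consequently, if $p$ is the distribution defined by $G$, then for all $i\in V$ and $t\in\mathbb R$,*

$$|p(x_i\le t)-\tau_i(x_i\le t)|\le1-Z_{\mathcal R}(G)/Z(G).$$

*Proof.* By reflection, assume that the $\varphi_r$ are increasing. Let $G_r$ be $G$ with the additional factor $\varphi_r$ assigned to node $r$, and let $G_*$ be $G$ with all of these factors.

Fix $r$ and $\epsilon>0$. Add to $G$ a variable $y$ with measure $\delta_0+\epsilon\delta_1$ and the factor $\varphi_r^{\mathbf 1[y\ge1]}$, placing both at node $r$ only. The new model is attractive. Extend $\tau_r$ by giving $y=1$ the conditional probability $\epsilon\varphi_r/(1+\epsilon\varphi_r)$. This lowers the free energy by $\int\log(1+\epsilon\varphi_r)\,d\tau_r$. Clamping $y$ and applying Theorem 3.6 gives

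$$Z_{\mathcal R}(G)\exp\int\log(1+\epsilon\varphi_r)\,d\tau_r\le Z_{\mathcal R}(G)+\epsilon Z_{\mathcal R}(G_r).$$

Comparing first-order terms as $\epsilon\downarrow0$ yields $Z_{\mathcal R}(G_r)\ge Z_{\mathcal R}(G)\int\varphi_r\,d\tau_r$.

Next, apply the FKG inequality in $K_j$ to the increasing functions obtained, one for each $r$, by multiplying all copies of $\varphi_r$. Taking $N_j$th roots and using Theorem 3.3, we get

$$\frac{Z_{\mathcal R}(G_*)}{Z_{\mathcal R}(G)}\ge\prod_r\frac{Z_{\mathcal R}(G_r)}{Z_{\mathcal R}(G)}.$$

Since $Z(G_*)\ge Z_{\mathcal R}(G_*)$, the first claim follows.

Finally, let $U$ be $\{x_i\le t\}$ or its complement. Take one $\varphi_r$ equal to $\epsilon+\mathbf 1_U$ and the others equal to $1$. Letting $\epsilon\downarrow0$ gives $Z(G)p(U)\ge Z_{\mathcal R}(G)\tau_i(U)$. The two choices of $U$ give the second claim. □

## 4 DISCUSSION

We close with four remarks. First, the gain in Theorem 3.6 can be arbitrarily large, even from a single clamped variable. Take Lebesgue measure and the potentials $\exp(-\frac12(x_{i+1}-\beta x_i)^2)$ around a cycle of length $n$, with $0<\beta<1$. Then $Z=(2\pi)^{n/2}/(1-\beta^n)$. The covers are unions of cycles of the same form, so Theorem 3.3 gives $Z_{\mathrm B}=(2\pi)^{n/2}$. Clamping one variable leaves a path, so $Z_{\mathrm B}^{\{1\}}=Z$. The gain $1/(1-\beta^n)$ tends to infinity as $\beta\to1$.

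Second, Theorem 3.3 shows that any improvement must distinguish a model from its covers. Suppose that $\Lambda\le Z$ on attractive models and that $\Lambda(H)\ge\Lambda(G)^M$ for every $M$-cover $H$. Taking the infimum over covers gives $\Lambda\le Z_{\mathrm B}$.

Third, Ruozzi (2017) suggested that expectation propagation might also give a lower bound. This fails for the optimum of the Bethe objective when only finitely many expectations are required to agree. On $[0,1]^2$, let $f_1=e^{-u}$, $f_2=1$ and $f_{12}=e^{u(x_1)}$, where $u\ne0$ is bounded and orthogonal to the constants and to the matched statistics. This model is attractive and has $Z=1$. Uniform $\tau_{12}$ and $\tau_2$, together with the density $\tau_1=1-\epsilon u$, satisfy the relaxed constraints and have free energy $-\epsilon\int u^2+O(\epsilon^2)<0$.

Finally, our argument needs the regions that contain each unclamped variable to form a tree. It therefore does not cover the Kikuchi approximation that uses every plaquette of a grid. We also give no rate of convergence in Theorem 3.1. Both questions are left open for continuous models.

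## A PROOF OF THEOREM 3.1: BOUNDED SUPPORT

We begin with the counting argument of Vontobel (2013), applied to cluster graphs.

**Lemma A.1.** *If every $\lambda_i$ has finite support, then $Z_{\mathcal R,M}(G)\to Z_{\mathcal R}(G)$.*

*Proof.* An assignment of $H_\sigma$ is a choice of a tuple $x^{r,m}$ on $V_r$ for each node $(r,m)$, such that the tuples agree on $V_s$ along every lifted edge. Fix arbitrary tuples, and let $\tau_r$ be the empirical distribution of $x^{r,1},\dots,x^{r,M}$. A uniform $\sigma_s$ produces agreement along $s$ with probability $\binom M{M\tau_s}^{-1}$ if the two empirical marginals on $V_s$ coincide, and with probability zero otherwise. Hence

$$\mathbb E Z(H_\sigma)=\sum_\tau\frac{\prod_r\binom M{M\tau_r}}{\prod_s\binom M{M\tau_s}}\exp\Big(M\sum_\alpha\int\theta_\alpha\,d\tau_{r(\alpha)}+M\sum_{i,a}\tau_i(a)\log\lambda_i(a)\Big),$$

where $\tau$ ranges over pseudomarginals with entries in $M^{-1}\mathbb Z$. There are polynomially many terms. By Stirling's formula, each equals $\exp(-MF_{\mathcal R}(G,\tau)+O(\log M))$, uniformly in $\tau$. This proves the upper bound.

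For the lower bound, $F_{\mathcal R}$ is continuous on the polytope of pseudomarginals, and rational points are dense in it. If $\tau$ has common denominator $q$, mix it with the marginals of a fixed assignment, giving the latter weight $(M\bmod q)/M$. The result appears in the sum and tends to $\tau$. □

We next discretize. Let $\nu=\bigotimes_i\nu_i$ be a product probability measure whose factors satisfy (a) and (c). The negative part of each $\theta_\alpha$ is $\nu$-integrable by (c). Jensen's inequality gives

$$\sum_\alpha\int\theta_\alpha\,d\nu\le\log Z(G)+\sum_iD(\nu_i\|\lambda_i)<\infty,$$

so every $\theta_\alpha$ lies in $L^1(\nu)$.

Cut $\mathbb R$ into finitely many intervals, called cells, at the points $j2^{-k}$ with $|j|\le k2^k$. Define a discrete model $G^{\nu,k}$ whose states at $i$ are the cells $a$ with $\nu_i(a)>0$, ordered from left to right, and whose weights and potentials are

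$$\lambda_i^k(a)=\exp\big(-D(\nu_i(\cdot\mid a)\,\|\,\lambda_i)\big),\qquad\theta^k_\alpha(a_\alpha)=\mathbb E_\nu[\theta_\alpha\mid x_i\in a_i\text{ for all }i\in\alpha].$$

Each cover $H$ of $G$ gives a corresponding cover $H^{\nu,k}$ of $G^{\nu,k}$.

**Lemma A.2.**

1. *If $G$ is attractive, so is $G^{\nu,k}$.*
2. *$Z_{\mathcal R}(G^{\nu,k})\le Z_{\mathcal R}(G)$, and $Z(H^{\nu,k})\le Z(H)$ for every cover $H$.*
3. *If $\tau$ is a collection of pseudomarginals and $\nu_i=\tau_i$, then $e^{-F_{\mathcal R}(G,\tau)}\le\liminf_kZ_{\mathcal R}(G^{\nu,k})$.*

*Proof.* For the first claim, draw independent points $\xi_{i,a}\sim\nu_i(\cdot\mid a)$. Each map $a\mapsto\xi_{i,a}$ is increasing, so $a_\alpha\mapsto\theta_\alpha((\xi_{i,a_i})_{i\in\alpha})$ is supermodular. Its expectation is $\theta_\alpha^k$.

For the second, given a distribution $\rho$ on tuples of cells, define $\rho^\uparrow=\sum_a\rho(a)\bigotimes_i\nu_i(\cdot\mid a_i)$. This operation commutes with marginalization, and

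$$D(\rho^\uparrow\|\lambda)=D(\rho\|\lambda^k),\qquad\int\theta_\alpha\,d\rho^\uparrow=\int\theta^k_\alpha\,d\rho .$$

The measure $\rho^\uparrow$ has a bounded density with respect to $\nu$. Discrete pseudomarginals therefore give pseudomarginals for $G$ that satisfy (a)–(c) and have the same free energy. Applying the operation to the Gibbs distribution of $H^{\nu,k}$, and then Jensen's inequality, gives $Z(H^{\nu,k})\le Z(H)$.

For the third, let $\tau^k$ record the cell probabilities of $\tau$. The measure $(\tau_r^k)^\uparrow$ has univariate marginals $\tau_i$. Its density with respect to $\nu$ is the conditional expectation, given the cells, of the density of $\tau_r$. These densities converge almost everywhere by martingale convergence. Relative entropy converges along refining partitions that generate the Borel sets, so each term $I$ in (1) converges. Fatou's lemma, applied to the nonnegative function $\theta_\alpha+b+\sum_{i\in\alpha} g_i$, gives

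$$\liminf_k\int\theta_\alpha\,d(\tau^k_{r(\alpha)})^\uparrow\ge\int\theta_\alpha\,d\tau_{r(\alpha)} .$$

Hence $\limsup_kF_{\mathcal R}(G^{\nu,k},\tau^k)\le F_{\mathcal R}(G,\tau)$. □

**Lemma A.3.** *Suppose that $G$ has bounded support, and let $\nu_i$ be $\lambda_i$ normalized. For every $\epsilon>0$ there is a $k$ such that $Z(H)\le e^{\epsilon M}Z(H^{\nu,k})$ for all $M$ and all $M$-covers $H$.*

*Proof.* Rescale so that $\lambda_i=\nu_i$. Regard $\theta_\alpha^k$ as a step function, and write $Z(H;\theta')$ for the partition function with log-potentials $\theta'$. Then $Z(H^{\nu,k})=Z(H;\theta^k)$. Let $B$ be the sum over $\alpha$ of the suprema of $|\theta_\alpha|$ on the support. Fix $p>1$ and put $q=|\mathcal A|p/(p-1)$.

The $M$ copies of a factor act on disjoint sets of variables. Hölder's inequality therefore gives

$$Z(H;\theta)\le Z(H;p\theta^k)^{1/p}\prod_\alpha\Big(\int e^{q(\theta_\alpha-\theta_\alpha^k)}\,d\nu\Big)^{M/q}.$$

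Since $Z(H;p\theta^k)\le e^{(p-1)BM}Z(H;\theta^k)$ and $Z(H;\theta^k)\ge e^{-BM}$, the first factor is at most $e^{2(p-1)BM}Z(H;\theta^k)$. For fixed $p$, each integral in the product tends to $1$ as $k\to\infty$, by martingale convergence and bounded convergence. Choose $p$ close to $1$ and then $k$ large. □

**Proposition A.4.**

1. *For every model, $Z_{\mathcal R}(G)\le\liminf_MZ_{\mathcal R,M}(G)$.*
2. *If $G$ has bounded support, then $Z_{\mathcal R,M}(G)\to Z_{\mathcal R}(G)$.*
3. *If $G$ is attractive, then $Z_{\mathcal R}(G)^M\le Z(H)\le Z(G)^M$ for every $\mathcal R$-cover $H$ of degree $M$.*

*Proof.* Given $\tau$, take $\nu_i=\tau_i$. Lemmas A.1 and A.2(2) give $\liminf_MZ_{\mathcal R,M}(G)\ge Z_{\mathcal R}(G^{\nu,k})$ for every $k$. Lemma A.2(3) now proves the first claim.

For the second, take $\nu$ and $k$ from Lemma A.3. Then

$$\limsup_MZ_{\mathcal R,M}(G)\le e^\epsilon Z_{\mathcal R}(G^{\nu,k})\le e^\epsilon Z_{\mathcal R}(G).$$

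For the third, first suppose that $G$ has bounded support. Lemmas A.2 and A.3 and Theorem 2.3 give

$$Z(H)\le e^{\epsilon M}Z(H^{\nu,k})\le e^{\epsilon M}Z(G^{\nu,k})^M\le e^{\epsilon M}Z(G)^M.$$

Let $\epsilon\to0$. For general attractive $G$, apply the result to $G_L$ and let $L\to\infty$. Together with the first claim, this shows that $Z_{\mathcal R}\le Z$ for every attractive model and cluster graph.

Apply this last inequality to $H$, whose partition function is now known to be finite, and to its lifted cluster graph. Placing $\tau_r$ on every node $(r,m)$ multiplies the free energy by $M$. Hence $Z_{\mathcal R}(G)^M\le Z(H)$. □

## B PROOF OF THEOREM 3.1: ATTRACTIVE MODELS

Let $G$ be attractive, and write $Z=Z(G)$. By Proposition A.4(1), it remains to prove that $\limsup_MZ_{\mathrm B,M}(G)\le Z_{\mathrm B}(G)$.

Describe an $M$-cover by one table for each factor $\alpha$. The table has $M$ rows and one column for each $i\in\alpha$. Row $m$ lists the labels of the variable copies on which the $m$th copy of $\alpha$ acts. In a uniformly random cover, the columns are independent uniform permutations of $\{1,\dots,M\}$.

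Fix $L$. Let $A_M(k,l)$ be the expected integral of $f^H$ over the assignments in which each variable has at most $k$ copies above $L$ and at most $l$ copies below $-L$. In particular, $A_M(0,0)=Z_{\mathrm B,M}(G_L)^M$. Put $c=\prod_\alpha2^{|\alpha|^2}$.

The following lemma uses a partial form of the sorting argument of Ruozzi (2012). Only $O(k)$ comparisons are made, so there are only exponentially many outcomes in $k$.

**Lemma B.1.** *For $1\le k<M$ and $l\ge0$,*

$$A_M(k,l)\le\binom Mk^n(cZ)^kA_{M-k}(0,l).$$

*Proof.* Call the labels $M-k+1,\dots,M$ *high* and the others *low*. Call an assignment *ordered* if, for every variable, each high copy has a value at least as large as each low copy. Any assignment becomes ordered after the copies of each variable are relabeled by one of $\binom Mk$ fixed permutations. The distribution of $H$ and the constraints are invariant under relabeling. At the cost of a factor $\binom Mk^n$, we may therefore integrate over ordered assignments only. In such an assignment, no low copy exceeds $L$, and at most $l$ low copies of each variable lie below $-L$.

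Rearrange each table as follows. For $m=M,M-1,\dots,M-k+1$, and for each column $i$ in turn, let $m'\le m$ be the largest index for which the entry $(m',i)$ is high. Such an index exists because fewer than $k$ rows have index greater than $m$. If $m'<m$, exchange the entries of rows $m$ and $m'$ in some set of columns.

A *script* specifies this set of columns for each of the $k|\alpha|$ steps in each table. There are $c^k$ scripts. A script *succeeds* if, at the end, the last $k$ rows of every table contain only high labels. The rearranged cover is then the disjoint union of an $(M-k)$-cover $H'$ on the low copies and a $k$-cover $H''$ on the high copies.

Given an ordered assignment $x$, consider the script that at each step puts into row $m$, in every column, the entry with the larger value. Ties go to the larger label. Each step replaces two arguments of $f_\alpha$ by their meet and join, so it cannot decrease the product of the potentials. A high entry always wins against a low one. Thus the entry $(m,i)$ is high after step $(m,i)$ and remains high, and the script succeeds. It follows that every ordered $x$ satisfies

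$$f^H(x)\le\sum_{\text{successful scripts}}f^{H'}(x_{\rm low})\,f^{H''}(x_{\rm high}).\tag{3}$$

Now condition on the positions of the high labels in all of the original tables. These positions determine every move made by a fixed script. They therefore determine whether it succeeds and, if it does, the cover $H''$. Under the conditioning, the low labels are arranged uniformly in the remaining positions, independently across columns. A successful script moves these positions to the first $M-k$ rows by a fixed bijection in each column. Hence $H'$ is a uniformly random $(M-k)$-cover.

Integrate (3), dropping the ordering and all constraints on $x_{\rm high}$. The high copies contribute $Z(H'')\le Z^k$ by Proposition A.4(3). The low copies contribute at most $A_{M-k}(0,l)$ in conditional expectation. Summing over scripts proves the lemma. □

Fix $0<\delta<1/4$ and let $k=\lceil\delta M\rceil$. Apply Lemma B.1 to $G$ and then to its reflection. For large $M$, this gives

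$$A_M(k,k)\le\binom Mk^{2n}(cZ)^{2k}\,Z_{\mathrm B,M-2k}(G_L)^{M-2k}.\tag{4}$$

To bound the remaining assignments, choose $w>1$ with $2Zw^{-\delta}\le Z_{\mathrm B}(G)$. Then choose $L$ so large that $w^n(Z-Z(G_L))\le Z$. Multiply every $\lambda_i$ by $w$ outside $[-L,L]$. The resulting model is attractive, and its partition function is at most $2Z$. In a cover, this change multiplies the weight of every assignment omitted from $A_M(k,k)$ by at least $w^k$. Proposition A.4(3) therefore gives

$$Z_{\mathrm B,M}(G)^M-A_M(k,k)\le w^{-k}(2Z)^M\le Z_{\mathrm B}(G)^M.\tag{5}$$

By Proposition A.4(2), $Z_{\mathrm B,M-2k}(G_L)\to Z_{\mathrm B}(G_L)\le Z_{\mathrm B}(G)$. Combining (4) and (5), we obtain

$$\limsup_MZ_{\mathrm B,M}(G)\le\max\Big\{Z_{\mathrm B}(G),\ e^{2nh(\delta)}(cZ)^{2\delta}Z_{\mathrm B}(G)^{1-2\delta}\Big\},$$

where $h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. The right side does not depend on $L$, and it tends to $Z_{\mathrm B}(G)$ as $\delta\to0$. □

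## C PROOF OF THEOREM 3.3

The two-sided inequality is Proposition A.4(3). Since $K_{j+1}$ covers $K_j$, the same proposition shows that $Z(K_j)^{1/N_j}$ is nonincreasing. Since $K_j$ covers $H_{\sigma^{(j)}}$, its limit is

$$\zeta(G)=\inf\{Z(H)^{1/M}:H\text{ is an }\mathcal R\text{-cover of degree }M\}\ \ge\ Z_{\mathcal R}(G).$$

The same statements hold for $G_L$. An infimum is at most an average, so Proposition A.4(2) gives

$$\zeta(G_L)\le\lim_MZ_{\mathcal R,M}(G_L)=Z_{\mathcal R}(G_L)\le Z_{\mathcal R}(G).$$

Split $\mathbb R$ into $(-\infty,-L)$, $[-L,L]$ and $(L,\infty)$. This divides $\mathbb R^V$ into $3^n$ boxes $Q=\prod_iQ_i$. Let $K_j|Q$ be the model in which all copies of each $i$ are restricted to $Q_i$. These restrictions preserve symmetry, so we may apply the second inequality of Corollary 3.5 to one variable at a time. This gives

$$Z(K_j)^{1/N_j}\le\sum_QZ(K_j|Q)^{1/N_j}.$$

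The term of the central box tends to $\zeta(G_L)$. Every other term is at most $Z(G|Q)$ by Proposition A.4(3), and these bounds sum to $Z(G)-Z(G_L)$. Hence

$$\zeta(G)\le Z_{\mathcal R}(G)+Z(G)-Z(G_L).$$

Letting $L\to\infty$ completes the proof. □

## References

S. M. Aji and R. J. McEliece. The generalized distributive law and free energy minimization. In *39th Allerton Conference on Communication, Control, and Computing*, 2001.

P. Csikvári. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *Journal of the European Mathematical Society*, 19(6):1811–1844, 2017.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, 10(4):467–498, 1980.

D. Koller and N. Friedman. *Probabilistic Graphical Models: Principles and Techniques*. MIT Press, 2009.

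N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *Advances in Neural Information Processing Systems (NIPS)*, 2012.

N. Ruozzi. A lower bound on the partition function of attractive graphical models in the continuous case. In *Artificial Intelligence and Statistics (AISTATS)*, 2017.

E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In *Advances in Neural Information Processing Systems (NIPS)*, 2007.

P. O. Vontobel. Counting in graph covers: A combinatorial characterization of the Bethe entropy function. *IEEE Transactions on Information Theory*, 59(9):6018–6048, 2013.

A. Weller and T. Jebara. Clamping variables and approximate inference. In *Advances in Neural Information Processing Systems (NIPS)*, 2014.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.
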